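# The Price of Few Iterations in Progressive Sampling for Frequent Itemsets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Progressive sampling algorithms for Frequent Itemsets (FIs) use the current sample to predict how large the next one should be. We determine how well this can be done. The *overshoot* of an algorithm is the ratio between its final sample size and the size that an oracle knowing the dataset would choose. Let $K=\varepsilon d/\ln(2/\delta)$, where $d$ is a known upper bound to the d-bound of the dataset. For $r\ge2$ iterations, accuracy $\varepsilon\le1/20$, threshold $\theta\le1/2$, and failure probability $\delta\le1/(2r)$, the optimal worst-case overshoot is $\Theta(1+K^{1/r})$, with absolute constants. For any $\delta\le1/4$, constant overshoot takes $\Theta(\log(2+K))$ iterations. The lower bounds are unconditional and cover every schedule, stopping condition, and estimator. On datasets with only $d$ items they still hold, up to a factor depending only on $r$, and also up to a factor $O(\ln^2d)$. The matching algorithm uses exact Rademacher averages, and we do not bound its running time.

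**Keywords:** Frequent Itemsets; Lower Bounds; Progressive Sampling; Rademacher Averages

## 1. INTRODUCTION

A progressive sampling algorithm enlarges a random sample until a stopping condition certifies that the sample frequencies are accurate. Each iteration requires a new access to the data and a new test, so one wants few iterations. Long steps, however, risk a final sample much larger than needed.

Riondato and Upfal [12] address this tension with an automatic schedule. If a sample of size $n$ gives an error bound $\eta$, their next sample has size

$$(2\eta/\varepsilon)^2\,n. \tag{1}$$

They prove no guarantee for this rule, but almost all their runs end after two iterations. It is natural to ask whether a sharper stopping condition and a better prediction could *always* reach a near-optimal sample size in two iterations, or in any bounded number of them.

**Contributions.** We show that this is impossible, and we find the optimal trade-off. Let $K=\varepsilon d/\ln(2/\delta)$ and $r\ge2$. The lower bounds assume $\varepsilon\le1/20$ and $\theta\le1/2$.

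- For $\delta\le1/(2r)$, every algorithm with $r$ iterations has overshoot $\Omega(1+K^{1/r})$ on some dataset with d-bound at most $d$. For every $\delta\le1/4$ the same holds with exponent $1/(2r)$.
- The bound does not depend on having many items. With only $d$ items it holds up to a factor depending only on $r$. A further construction loses $O(\ln^2d)$ for all $r$ simultaneously.
- Overshoot $O(1+K^{1/r})$ is achievable when $d$ is known and Rademacher averages are computed exactly. The schedule is geometric, except for a last step that uses (1) with a larger constant and one extra term.

In particular, for $\delta\le1/4$, two iterations give constant overshoot exactly when $K$ is bounded. For constant $\varepsilon$ and $\delta\le1/(2r)$, no prediction improves on the worst-case guarantee of a plain geometric schedule by more than a constant factor.

**Outline.** Sect. 2 covers earlier work and Sect. 3 defines the model. The lower bounds are in Sect. 4 and the matching schedule is in Sect. 5. Sect. 6 lists open questions.

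## 2. RELATED WORK

Static sample sizes for FIs in terms of the d-bound were derived in [11]. Elomaa and Kääriäinen [3] introduced Rademacher stopping conditions, and Riondato and Upfal [12] developed them for FIs. ABRA [13] uses a related automatic schedule, which its authors describe as a heuristic. MCRapper [9] sharpens the deviation bound through Monte-Carlo Rademacher averages. Our lower bounds allow any stopping condition, so improvements of this kind cannot avoid them.

Provost et al. [10] show that geometric schedules are asymptotically optimal in total work. We instead limit the number of iterations. For a single normal mean, Stein [14] showed that one pilot sample is enough to choose the final size. Trade-offs between rounds and statistical cost are known for batched bandits [4] and multi-distribution learning [5], where the algorithm must decide *which* source to sample. Here there is one source, and the only decision is how much to sample. We know of no previous lower bound on the number of iterations for FIs.

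Several of our tools come from elsewhere. Arguing that an adaptive schedule must skip some interval is familiar from [4]. Hidden subspaces over $\mathbb F_2$ are used for round lower bounds in [5]. The second-moment calculation in Sect. 4.3 is of the kind used for planted partitions [7]. Sect. 4.4 adapts the moment-matching method for estimating unseen elements [8, 16, 17]. Our constructions must hide the difficulty of a single dataset at many scales at once, and control all itemsets rather than single items. Lemma 6 uses Lindeberg's replacement method with a soft maximum, as in [2]. Comparisons of this type between empirical and Gaussian processes are also a subject of generic chaining [15]. Finally, Liberty et al. [6] give worst-case space lower bounds for itemset sketches, which do not concern adaptation to the dataset.

## 3. DEFINITIONS AND PRELIMINARIES

A dataset $\mathcal D$ is a finite multiset of transactions, each a subset of a set $\mathcal I$ of items. We identify it with a rational probability distribution on transactions. For $A\subseteq\mathcal I$, let $\phi_A(\tau)$ be the indicator of $A\subseteq\tau$, and let the frequency $f_{\mathcal D}(A)$ be its mean. Let $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$ be the collection of itemsets of frequency at least $\theta$, with their frequencies.

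As in [12], a collection of itemsets with estimated frequencies is *correct* if it includes every itemset of frequency at least $\theta$, includes none of frequency below $\theta-\varepsilon$, and all its estimates are within $\varepsilon/2$ of the truth.

For a sample $\mathcal S$ of $n$ independent draws $\tau_i$, and independent uniform signs $\sigma_i$, let

$$\mathrm{dev}(\mathcal S)=\max_A|f_{\mathcal S}(A)-f_{\mathcal D}(A)|,\qquad \Delta_n(\mathcal D)=\mathbb E\,\mathrm{dev}(\mathcal S),$$

$$\mathcal R_{\mathcal S}=\mathbb E_\sigma\max_A\Big|\frac1n\sum_{i=1}^n\sigma_i\phi_A(\tau_i)\Big|.$$

If $\mathrm{dev}(\mathcal S)\le\varepsilon/2$, then $\mathsf{FI}(\mathcal S,\mathcal I,\theta-\varepsilon/2)$ is correct [12, Lemma 1]. Write

$$\ell=\ln(2/\delta),\qquad K=\varepsilon d/\ell .$$

The *oracle size* of $\mathcal D$ is

$$n^*(\mathcal D)=\min\{n\ge8\ell/\varepsilon^2:\ \Delta_n(\mathcal D)\le\varepsilon/10\}.$$

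The floor $8\ell/\varepsilon^2$ is the initial sample size of [12].

A *progressive algorithm* knows $\mathcal I$ and all parameters, and sees $\mathcal D$ only through independent draws. In each iteration it enlarges its sample to a size chosen from its earlier draws and private randomness. Its computation and output are unrestricted.

**Definition 1.** *An algorithm is $(r,\rho)$-efficient on a class $\mathcal C$ of datasets if, for each $\mathcal D\in\mathcal C$, with probability at least $1-\delta$ it returns a correct collection after at most $r$ iterations and at most $\rho\,n^*(\mathcal D)$ draws. We call such a run* successful. *The optimal overshoot $\rho_r(\mathcal C)$ is the infimum of the achievable $\rho$.*

The *d-bound* of a dataset is the largest $t$ such that it has $t$ distinct transactions of length at least $t$. Let $\mathcal B_d$ be the class of datasets with d-bound at most $d$. Let $\mathcal A_d\subseteq\mathcal B_d$ be the class of datasets on at most $d$ items.

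We use four standard facts (see [1]).

- **(F1)** By Jensen's inequality, $\Delta_n$ is non-increasing and $n\Delta_n$ is non-decreasing.
- **(F2)** By symmetrization, $\Delta_n\le2\,\mathbb E\mathcal R_{\mathcal S}\le4\Delta_n+2/\sqrt n$.
- **(F3)** Each of $\mathrm{dev}(\mathcal S)$ and $\mathcal R_{\mathcal S}$ is within $t$ of its mean, except with probability $2e^{-2nt^2}$.
- **(F4)** A *bracket* is a pair of events $U^-\subseteq U^+$ about the generation of one transaction. Its width is $\Pr(U^+\setminus U^-)$, and it covers $A$ if $U^-\subseteq\{A\subseteq\tau\}\subseteq U^+$. If $M$ brackets of width at most $\omega$ cover all itemsets, then $\Delta_n\le\omega+\sqrt{\ln(2M)/(2n)}$. This is the sub-Gaussian maximal inequality applied to the endpoints.

The letters $c$ and $C$ denote positive absolute constants, which may change between uses. A subscript indicates dependence on a parameter.

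## 4. LOWER BOUNDS FOR EVERY SCHEDULE

Throughout this section $\varepsilon\le1/20$, $\theta\le1/2$, $\delta\le1/4$, and $r,d\ge2$. Set

$$s=\begin{cases}r&\text{if }\delta\le1/(2r),\\ 2r&\text{otherwise.}\end{cases}$$

We first dispose of the case where the claimed bounds are constant.

**Lemma 1.** $\rho_r(\mathcal A_d)\ge c$.

*Proof.* Consider a single item whose frequency is either $1/2$ or a fixed rational in $(1/2+\varepsilon,1/2+2\varepsilon]$. Both datasets have $n^*=O(\ell/\varepsilon^2)$, and a correct output tells them apart. The standard bound for testing two coins with error at most $\delta\le1/4$ requires $\Omega(\ell/\varepsilon^2)$ draws. □

### 4.1 Ladders

We look for one hard dataset that, at each of many sample sizes, resembles a dataset for which a slightly larger sample would suffice. For an integer $T\ge2$, let

$$k_0=\lceil\ell/\varepsilon\rceil\ge41,\qquad k_j=k_0T^j .$$

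To draw from a *random* dataset means to choose the dataset once and then sample from it independently.

**Definition 2.** *For $\lambda\ge1$, a $(T,\lambda)$-ladder consists of random datasets $H,E_1,\dots,E_{s-1}$ on a common set of items, and numbers $\zeta_1,\dots,\zeta_s$ with sum at most $1/5$, such that:*

- **(L1)** *for $1\le j<s$, the laws of $k_j$ draws from $H$ and from $E_j$ are within total variation distance $\zeta_j$;*
- **(L2)** *for $1\le j<s$, every value $Q$ of $E_j$ has $\Delta_m(Q)\le1/400$ for all $m\ge\lambda k_j$;*
- **(L3)** *no procedure given $k_s$ draws from $H$ estimates all the frequencies in $H$ within $1/20$ with probability above $\zeta_s$.*

Let $p=1/\lfloor1/(10\varepsilon)\rfloor$, so that $10\varepsilon\le p\le\min\{20\varepsilon,1/2\}$. The *padding* $Q^+$ of $Q$ yields a draw from $Q$ with probability $p$, and the full transaction $\mathcal I$ otherwise. Let $E_0$ consist only of the full transaction.

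**Lemma 2.** *If $\mathcal C$ contains $E_0$ and the paddings of all datasets of a $(T,\lambda)$-ladder, then $\rho_r(\mathcal C)\ge cT/\lambda$.*

*Proof.* Let $Q$ be a value of $E_j$ with $j\ge1$. Suppose that $m$ of $n$ draws from $Q^+$ come from $Q$, and form the sample $\mathcal S'$. The deviation of the whole sample is at most $|m/n-p|+(m/n)\,\mathrm{dev}(\mathcal S')$. By (L2), $m\Delta_m(Q)\le m/400+\lambda k_j$ for all $m$. Hence

$$\Delta_n(Q^+)\le\sqrt{p/n}+p/400+\lambda k_j/n .$$

Since $k_j\ge\ell/\varepsilon$, this gives $n^*(Q^+)\le\lceil10^4\lambda k_j/\varepsilon\rceil$. The same bound holds trivially for $j=0$.

Put $m_0=0$ and $m_j=\lfloor k_j/(2p)\rfloor$ for $j\ge1$. Assume that an $(r,\rho)$-efficient algorithm exists with $\rho\le cT/\lambda$. For small enough $c$,

$$\rho\,n^*(E_j^+)\le m_{j+1}\qquad(0\le j<s). \tag{2}$$

By the Chernoff bound, more than $k_j$ of the first $m_j$ draws from a padding $Q^+$ come from $Q$ with probability at most $e^{-k_j/6}$. Set $\zeta_0'=0$ and $\zeta_j'=\zeta_j+e^{-k_j/6}$. Then $\sum_j\zeta'_j\le0.21$. For $j<s$, the first $m_j$ draws from $H^+$ and from $E_j^+$ are within distance $\zeta'_j$.

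Let $G_j$ be the event that the algorithm requests a size above $m_{j+1}$ while holding at most $m_j$ transactions. It is determined by the first $m_j$ draws and the private randomness. By (2), on $E_j^+$ it makes the run unsuccessful. Thus, on $H^+$,

$$\Pr(G_j)\le\delta+\zeta'_j .$$

Every itemset has $f_{H^+}(A)=1-p+pf_H(A)\ge\theta$. A correct output therefore estimates every $f_H(A)$ within $\varepsilon/(2p)\le1/20$. By (L3), with probability at least $1-\delta-\zeta'_s$ the run on $H^+$ is successful and its final size exceeds $m_s$.

Such a run uses at most $r-1$ other sizes. At least $s-r+1$ of the $s$ intervals $(m_j,m_{j+1}]$ contain none of them, and $G_j$ occurs for each of these intervals. Taking expectations,

$$(s-r+1)(1-\delta-\zeta'_s)\le s\delta+\sum_{j<s}\zeta'_j .$$

If $s=r$, this implies $1\le(r+1)\delta+0.21\le0.96$. If $s=2r$, it implies $0.54(r+1)\le r/2+0.21$. Both are false. □

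### 4.2 A ladder with no loss

Our first ladder hides the dimension of a linear space.

**Lemma 3.** *If $Ck_s\le d$, there is a $(T,O(1))$-ladder whose datasets have at most $d-1$ distinct transactions.*

*Proof.* Let $b=d-1$ and $\mathcal I=\mathbb F_2^b$. Choose a uniformly random permutation $\pi$ of $\mathcal I$, and define

$$\tau_v=\{a:\langle\pi(a),v\rangle=0\}.$$

The dataset $H$ consists of $\tau_{e_1},\dots,\tau_{e_b}$, where the $e_i$ are the standard basis vectors.

For $E_j$, write $k=k_j$ and fix a subspace $V$ of dimension $2k$. Take $\tau_{v_1},\dots,\tau_{v_b}$ with the $v_i$ independent and uniform in $V$. Condition on the event that every subspace of codimension $10$ in $V$ contains at most $b/800$ of the $v_i$. There are at most $2^{20k}$ subspaces of codimension at most $10$, and $2^{-10}<1/800$. By Hoeffding's inequality, the event fails with probability at most $2^{-k}$ if $C$ is large.

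*(L1).* Sample the same $k$ indices in both datasets. Before conditioning, the vectors $v_i$ at the distinct sampled indices are linearly independent except with probability $2^{-k}$. When they are, some invertible matrix $M$ satisfies $Me_i=v_i$ at these indices. Since $M^{\mathsf T}\pi$ is again a uniform permutation, the samples have the same law. We can take $\zeta_j=2^{1-k}$.

*(L2).* For each $A$, the set $\{v\in V:A\subseteq\tau_v\}$ is a subspace. If its codimension is at most $10$, use it as both ends of a bracket. Otherwise it lies between the empty set and a subspace of codimension $10$. This gives at most $2^{20k+1}$ brackets of width at most $1/800$, and (F4) applies.

*(L3).* Reveal the set $J$ of sampled indices, where $|J|\le b/10$, and the coordinates in $J$ of every $\pi(a)$. Let $X$ be the set of items for which these coordinates vanish. The item $\pi^{-1}(0)$ has frequency $1$, and it is conditionally uniform in $X$.

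The frequency of an item $a$ is the fraction of zero coordinates of $\pi(a)$. By Hoeffding's inequality, at most $e^{-b/5}|X|$ items of $X$ have frequency at least $0.9$. If all estimates are accurate, the items of $X$ with estimate at least $0.95$ form a set of at most this size that contains $\pi^{-1}(0)$. This has probability at most $\zeta_s=e^{-b/5}$. The $\zeta_j$ sum to less than $1/5$. □

### 4.3 A ladder with few items

Lemma 3 uses exponentially many items. We now use at most $d$. The hard dataset contains a secret set of items whose subsets are difficult to estimate. In the easy datasets, the itemsets that could cause this difficulty have low frequency.

**Lemma 4.** *If $C_sk_s\le d$, there is a $(T,O_s(1))$-ladder on at most $d$ items.*

*Proof.* Let $g=10s$. For $j=s-1,\dots,1$ define

$$\Lambda_j=800g\Big(2+\sum_{j<i<s}\Lambda_i\Big).$$

Let $b_j=Bk_j$, where $B\ge10$ is a large even constant depending on $s$. The items are the tuples

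$$(z,o_1,\dots,o_{s-1})\in\mathbb Z_{b_s}\times\mathbb Z_g^{s-1},$$

so we take $C_s=Bg^{s-1}$. The *level-$j$ tag* of such an item is $(z\bmod b_j,\,o_j)$.

To choose $H$, pick a uniformly random half $Y$ of $\mathbb Z_{b_s}$ and independent uniformly random functions $x_j:\mathbb Z_{b_j}\to\mathbb Z_g$. A transaction is generated as follows.

1. Pick $y\in Y$ uniformly.
2. For each $j<s$, pick a uniform $c_j\in\mathbb Z_g$ and $\Lambda_j$ independent uniform elements $u\in\mathbb Z_{b_j}$. *Ban* the level-$j$ tags $(u,x_j(u)+c_j)$.
3. Include every item that has $z\ne y$ and no banned tag.

The dataset $E_j$ differs in one respect: the second coordinates of the banned level-$j$ tags are independent and uniform.

*(L1).* The other choices are independent of the level-$j$ lists and have the same law in both cases. It suffices to compare these lists. Write $\Lambda=\Lambda_j$. Given $x_j=x$, the likelihood ratio of one list $(u_i,o_i)_{i\le\Lambda}$ against the uniform law is

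$$L_x=g^{\Lambda-1}\,\mathbf 1\{o_i-x(u_i)\text{ is the same for all }i\}.$$

Let $x'$ be an independent copy of $x$. For $a\in\mathbb Z_g$, let $(1+e_a)/g$ be the fraction of points where $x-x'=a$, and put $W=\max_ae_a^2$. Since $\sum_ae_a=0$ and $|e_a|\le g$, expanding the powers gives

$$\mathbb E_{\rm unif}[L_xL_{x'}]=\frac1g\sum_a(1+e_a)^\Lambda\le1+C'_sW,$$

where $C'_s$ does not depend on $B$. Hoeffding's inequality gives $\Pr(W>t)\le2g\,e^{-2b_jt/g^2}$. For $k_j$ lists, the chi-square divergence is therefore at most

$$\mathbb E\,e^{k_jC'_sW}-1\le\frac{2gC'_s}{2B/g^2-C'_s}.$$

For large $B$, we can take $\zeta_j=1/(10s)$.

*(L2).* Given $A$, let $V_i$ be the set of level-$i$ tags of its items. Let $P\subseteq\mathbb Z_{b_j}$ be the set of first coordinates in $V_j$, and let $\beta=|P|/b_j$.

Let $U^+$ be the event that no tag of $V_i$ is banned, for any $i\le j$. Let $U^-$ require in addition that neither $y$, nor any $u$ picked at a level above $j$, falls in $P$ modulo $b_j$. Because $b_j$ divides $b_i$ for $i>j$, this bracket covers $A$. In $E_j$ its width is at most

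$$(1-\beta/g)^{\Lambda_j}\,\beta\Big(2+\sum_{j<i<s}\Lambda_i\Big)\le\frac g{\Lambda_j}\Big(2+\sum_{j<i<s}\Lambda_i\Big)=\frac1{800}.$$

The bracket depends only on $V_1,\dots,V_j$, so there are at most $2^{2gb_j}$ brackets. Now apply (F4).

*(L3).* Reveal all the $x_j$ and all choices made in generating the sample. For $Z\subseteq\mathbb Z_{b_s}$ let

$$A_Z=\{(z,x_1(z\bmod b_1),\dots,x_{s-1}(z\bmod b_{s-1})):z\in Z\}.$$

With probability at least $0.9$ all the $c_j$ are nonzero, and then no item of $A_Z$ has a banned tag. Hence

$$0.9\Pr(y\notin Z)\le f_H(A_Z)\le\Pr(y\notin Z).$$

Choose the set $Z$ of size $b_s/2$ for which $A_Z$ has the largest estimate. If all estimates are accurate, comparison with the complement of $Y$ gives $f_H(A_Z)\ge0.8$. Thus $|Y\setminus Z|\ge0.4b_s$.

At most $0.1b_s$ elements of $Y$ were seen. The others form a uniform subset, of density at most $1/2$, of the unseen elements. The expected number of them outside $Z$ is at most $0.25b_s$. By Hoeffding's inequality without replacement, this number reaches $0.3b_s$ with probability at most $\zeta_s=e^{-b_s/100}<1/10$. □

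### 4.4 A ladder with independent items

The constants in Lemma 4 grow quickly with $s$. The next ladder has a loss that does not depend on $s$.

**Lemma 5.** *Let $L=\lceil2\ln d\rceil$. If $8k_s\le d$ and $T\ge100L^2$, there is a $(T,O(\ln^2d))$-ladder on $d$ items.*

*Proof.* Each item has a *rate* $q$ and is absent from each transaction independently with probability $q$. In $H$, the rates are drawn independently from a distribution $\mu$. Put

$$M_j=(2L+1)^{s-1-j}/d .$$

The positive atoms of $\mu$ are arranged in levels.

- Level $s$ is one atom at $4/d$, of mass $1/4$.
- Level $j$, for $1\le j<s$, has atoms $q_{j,i}=i^2/(20Lk_j)$ of mass $2M_j/q_{j,i}$, for $1\le i\le L$.

By downward induction, $M_j$ is the sum of $q\mu(q)$ over the levels above $j$. All atoms of those levels are smaller than $q_{j,1}$. The mass of level $j<s$ is at most

$$80Lk_jM_j\le\frac{10L}T\Big(\frac{2L+1}T\Big)^{s-1-j}.$$

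These masses sum to at most $1/4$. The remaining mass, which lies between $1/2$ and $3/4$, is placed at $0$.

To define $E_j$, let $P_1,\dots,P_L$ be the Lagrange basis for the nodes $q_{j,1},\dots,q_{j,L}$. For $0\le q\le q_{j,1}$,

$$|P_i(q)|\le|P_i(0)|=\prod_{t\ne i}\frac{t^2}{|t^2-i^2|}=\frac{2\,(L!)^2}{(L-i)!\,(L+i)!}\le2 .$$

Delete from $\mu$ all levels above $j$. Add to each $q_{j,i}$ the signed mass

$$\frac1{q_{j,i}}\sum_{q\text{ deleted}}q\mu(q)P_i(q),$$

and restore the total mass by adjusting the atom at $0$. Each addition has absolute value at most $2M_j/q_{j,i}$, so the result $\mu_j$ is a probability distribution. The rates of $E_j$ are drawn independently from $\mu_j$.

*(L1).* Interpolation gives $\sum_iP_i(q)q_{j,i}^{t-1}=q^{t-1}$ for $1\le t\le L$. Thus $\mu-\mu_j$ has vanishing moments of orders $0,\dots,L$. It is supported on $[0,L/(20k)]$, where $k=k_j$.

A given pattern of $u$ absences of an item in $k$ draws has probability $q^u(1-q)^{k-u}$. Summed over all patterns, the absolute values of the coefficients of $q^t$ total $\binom kt2^t$. The distance for one item is therefore at most

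$$\sum_{t>L}\binom kt2^t\Big(\frac L{20k}\Big)^t\le\sum_{t>L}(e/10)^t\le e^{-L}\le d^{-2}.$$

The items are independent, so we can take $\zeta_j=1/d$.

*(L2).* Items of rate zero do not affect supports. All other rates in $E_j$ are at least $1/(20Lk_j)$. Any $t=140Lk_j$ items of positive rate thus have joint frequency at most $e^{-7}<1/800$. Cover sets of fewer than $t$ such items exactly, and bracket larger ones between the empty event and the support of a $t$-subset. This takes at most $(d+1)^t$ brackets, and (F4) gives $\lambda=O(L\ln d)$.

*(L3).* Reveal the rates of all items at levels below $s$. Given this information and the sample, the remaining rates are independent. Each equals $4/d$ with probability at least $1/7$: the prior odds are at least $1/3$, and the likelihood ratio is at least $(1-4/d)^{k_s}\ge1/2$.

Except with probability $e^{-d/50}$, at least $0.4d$ items have rate zero. Let $Z$ be a largest set of remaining items whose estimate is at least $0.95$. If all estimates are accurate, then $|Z|\ge0.4d$ and $f_H(Z)\ge0.9$.

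However, a set of this size chosen from the available information contains at least $d/20$ items of rate $4/d$, except with probability $e^{-d/4000}$. Its frequency is then at most $e^{-1/5}<0.9$. So $\zeta_s=2e^{-d/4000}$ suffices. The hypotheses imply $d>10^6$ and $s\le\log_2d$, so the $\zeta_j$ sum to less than $1/5$. □

### 4.5 The lower bound

We now combine the ladders with the reduction.

**Theorem 1 (Lower bound).** *Let $\varepsilon\le1/20$, $\theta\le1/2$, $\delta\le1/4$, and $r,d\ge2$. Let $s=r$ if $\delta\le1/(2r)$, and $s=2r$ otherwise. Then*

$$\rho_r(\mathcal B_d)\ge c\,(1+K^{1/s}),\qquad \rho_r(\mathcal A_d)\ge\max\Big\{c_r,\frac c{\ln^2d}\Big\}\,(1+K^{1/s}).$$

*Proof.* In each of Lemmas 3, 4 and 5, take the largest integer $T$ allowed by the constraint on $k_s=k_0T^s$. Note that $K/2\le d/k_0\le K$.

If $T$ meets the lemma's lower requirement ($T\ge2$, or $T\ge100L^2$ in Lemma 5), apply Lemma 2. Padding adds no items and at most one distinct transaction. The padded datasets therefore lie in $\mathcal B_d$ for Lemma 3, and in $\mathcal A_d$ for the other two.

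Otherwise $K^{1/s}$ is $O(1)$, $O_s(1)$, or $O(\ln^2d)$, respectively, and Lemma 1 gives the claim. Lemma 1 also supplies the additive term. □

## 5. A MATCHING SCHEDULE

In this section $\varepsilon,\delta\in(0,1)$ and $\theta$ are arbitrary.

### 5.1 Comparing two sample sizes

Rule (1) presumes that the deviation scales as $n^{-1/2}$. We show that this holds up to constant factors and additive terms, both for larger and for smaller samples.

**Lemma 6.** *Let $\mathcal F$ be a nonempty family of itemsets with $\ln(2|\mathcal F|)\le h$, and let $\Delta^{\mathcal F}_n$ be the expected maximum deviation over $\mathcal F$. For all $m,n\ge1$,*

$$m\Delta^{\mathcal F}_m\le9\sqrt{m/n}\,\big(n\Delta^{\mathcal F}_n+2h\big)+6h .$$

*Proof.* Let $Y$ be the random vector with coordinates $\pm(\phi_A(\tau)-f_{\mathcal D}(A))/2$, for $A\in\mathcal F$. Let $G$ be a centered Gaussian vector with the same covariance. The function $\Psi(x)=\ln\sum_ue^{x_u}$ lies between $\max_ux_u$ and $\max_ux_u+h$.

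Fix $x$ and put $w_u=e^{x_u-\Psi(x)}$. For $Z\in\{Y,G\}$ let $\tilde Z_u=Z_u-\sum_vw_vZ_v$. Then $|\tilde Y_u|\le1$, and $\tilde Y_u$ and $\tilde G_u$ have the same variance $\nu_u\le1$. Let $\nu=\sum_uw_u\nu_u$. Since $Z$ is centered,

$$\mathbb E\Psi(x+tZ)-\Psi(x)=\mathbb E\ln\sum_uw_ue^{t\tilde Z_u}. \tag{3}$$

For $t=1/3$, we have $\mathbb Ee^{t\tilde Z_u}\le1+\nu_u/9$ in both cases. By Jensen's inequality, (3) is at most $\nu/9$.

For $t=1$, use $e^y\ge1+y+\min\{y^2,1\}/3$, the identity $\sum_uw_u\tilde Z_u=0$, and $\ln(1+a)\ge3a/4$ on $[0,1/3]$. They show that (3) is at least

$$\frac14\sum_uw_u\,\mathbb E\min\{\tilde Z_u^2,1\}\ge\frac\nu8 .$$

In the Gaussian case, the last step uses $\mathbb E\min\{g^2,1\}>1/2$ for a standard normal $g$.

Therefore, for every $x$,

$$\mathbb E\Psi(x+Y/3)\le\mathbb E\Psi(x+G),\qquad\mathbb E\Psi(x+G/3)\le\mathbb E\Psi(x+Y).$$

Apply these inequalities to sums of independent copies, replacing one summand at a time. With $\gamma=\mathbb E\max_uG_u$, we obtain

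$$m\Delta^{\mathcal F}_m/6\le\gamma\sqrt m+h,\qquad\gamma\sqrt n/3\le n\Delta^{\mathcal F}_n/2+h .$$

Eliminating $\gamma$ gives the claim. □

From now on let $h=\ln(1200\cdot2^d/\varepsilon)$.

**Lemma 7.** *For $\mathcal D\in\mathcal B_d$ and all $m,n\ge1$,*

$$\Delta_m\le\frac{9(n\Delta_n+2h)}{\sqrt{mn}}+\frac{7h}m+\frac\varepsilon{100}.$$

*Proof.* Call a transaction *short* if it has at most $d$ items, and *long* otherwise. There are at most $d$ distinct long transactions. Let $\psi(A)$ be the probability that a draw is short and contains $A$, so that $\sum_A\psi(A)\le2^d$. Call $A$ *rare* if $\psi(A)<\xi=\varepsilon/300$.

Group the rare itemsets by the set of long transactions containing them. Let $\mathcal F$ consist of one representative per group and all itemsets that are not rare. Then $|\mathcal F|\le2^{d+1}/\xi$, so $\ln(2|\mathcal F|)\le h$.

Let $N_A$ count the short transactions containing $A$ among $m$ draws. For rare $A$, convexity gives

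$$\mathbb Ee^{N_A}-1\le e^{2m\psi(A)}-1\le\frac{\psi(A)}\xi e^{2m\xi}.$$

Hence $\mathbb E\max_{A\text{ rare}}N_A\le\ln(1+2^de^{2m\xi}/\xi)\le2m\xi+h$. The deviations of a rare itemset and of its representative differ by at most $\xi+\max_{A\text{ rare}}N_A/m$. Thus $\Delta_m\le\Delta_m^{\mathcal F}+3\xi+h/m$. Apply Lemma 6 and $\Delta_n^{\mathcal F}\le\Delta_n$. □

### 5.2 The algorithm

Let $N_0=\lceil2\cdot10^4\ell/\varepsilon^2\rceil$, and call the sizes $N_02^i$, $i\ge0$, *admissible*. Let $\alpha$ be the smallest power of two that is at least $\max\{2,K^{1/r}\}$.

**Algorithm 1.**

1. For $i=1,\dots,r-1$, enlarge $\mathcal S$ to size $n=N_0\alpha^i$ and set $\eta=2\mathcal R_{\mathcal S}+0.03\varepsilon$. If $\eta\le\varepsilon/2$, go to step 3.
2. Enlarge $\mathcal S$ to the smallest admissible size
$$m\ge10^4(\eta^2n+2\eta h)/\varepsilon^2. \tag{4}$$
3. Return $\mathsf{FI}(\mathcal S,\mathcal I,\theta-\varepsilon/2)$.

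**Theorem 2 (Upper bound).** *For every $r\ge2$, Algorithm 1 is $(r,C(1+K^{1/r}))$-efficient on $\mathcal B_d$.*

*Proof.* View the samples as prefixes of one infinite sequence of draws. By (F3), both $\mathrm{dev}(\mathcal S)$ and $\mathcal R_{\mathcal S}$ are within $\varepsilon/100$ of their means at all admissible sizes, except with probability $4\sum_{i\ge0}(\delta/2)^{4\cdot2^i}\le\delta$. Assume that this holds. By (F2), at each test

$$\max\{\mathrm{dev}(\mathcal S),\Delta_n\}\le\eta\le4\Delta_n+0.07\varepsilon .$$

A passed test therefore gives a correct output. A failed test implies $\Delta_n>\varepsilon/10$, and hence $n<n^*$ and $\eta\le5\Delta_n$. If some test is passed, the final size is at most $\alpha\max\{N_0,n^*\}=O(\alpha n^*)$.

It remains to consider step 2, where $\eta>\varepsilon/2$.

*Correctness.* Put $n'=\max\{n,\lceil h/\eta\rceil\}$. Then $\Delta_{n'}\le\eta$ and $h\le n'\eta$. Since $\eta<h$, (4) gives $m\ge10^4\eta^2n'/\varepsilon^2$. It also gives $m\ge10^4h/\varepsilon$. By Lemma 7,

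$$\Delta_m\le27\eta\sqrt{n'/m}+7h/m+\varepsilon/100<0.29\varepsilon .$$

So the final deviation is below $\varepsilon/2$.

*Size.* By (F1), $\varepsilon n^*/10\ge n^*\Delta_{n^*}\ge n\Delta_n\ge n\eta/5$. Therefore

$$\frac{\eta h}{\varepsilon^2}\le\frac h{2\varepsilon n}\,n^*. \tag{5}$$

If $n\eta<200h$, then $\eta^2n\le200\eta h$, and (5) bounds both terms of (4). Otherwise $h\le n\eta/200\le\varepsilon n^*/400$. Apply Lemma 7 from size $n^*$ down to size $n$:

$$\frac\eta5\le\Delta_n\le0.945\,\varepsilon\sqrt{\frac{n^*}n}+\frac{7\eta}{200}+\frac\eta{50}.$$

It follows that $\eta^2n/\varepsilon^2\le49n^*$. In both cases $m=O\big((1+h/(\varepsilon n))\,n^*\big)$.

Finally, $n\ge\ell\alpha^{r-1}/\varepsilon^2$ and $\varepsilon h\le\varepsilon d+8$. Hence

$$\frac h{\varepsilon n}=O\Big(\frac{K+1}{\alpha^{r-1}}\Big)=O(\alpha),$$

and $\alpha=O(1+K^{1/r})$. □

**Corollary 1.** *Let $\varepsilon\le1/20$, $\theta\le1/2$, $\delta\le1/4$, and $d\ge2$.*

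1. *For $r\ge2$ and $\delta\le1/(2r)$, we have $\rho_r(\mathcal B_d)=\Theta(1+K^{1/r})$ and $\rho_r(\mathcal A_d)=\Theta_r(1+K^{1/r})$.*
2. *For each sufficiently large constant $\rho$, overshoot $\rho$ on $\mathcal B_d$ takes $\Theta(\log(2+K))$ iterations. On $\mathcal A_d$, for large $d$, it takes $\Omega(\log K/\log\log d)$ iterations.*

*Proof.* Part 1 combines Theorems 1 and 2. For part 2, use Theorem 2 with $r=\max\{2,\lceil\log_2K\rceil\}$, and solve the inequalities of Theorem 1 for $r$, using $s\le2r$. □

### 5.3 Discussion

The first term of (4) is rule (1) with a larger constant. When $K=O(1)$, the second term is at most a constant times the first. In this regime quadratic extrapolation, applied to the exact Rademacher average, does reach the oracle size up to a constant in two iterations.

In the experiments of [12], $\varepsilon d\le1.62$ on five of the six datasets. On the sixth, kosarak, $\varepsilon d$ lies between $4.4$ and $8.9$. The only runs with three iterations were on kosarak, at the larger values of $\varepsilon$. This agrees with the role of $K$, although it does not follow from our theorems: our constants are large, and their stopping condition is different.

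A geometric schedule ending at the static size $O((d+\ell)/\varepsilon^2)$, with the test of Algorithm 1, guarantees overshoot $O(1+(d/\ell)^{1/r})$. Under the assumptions of Corollary 1(1), the whole improvement that prediction can bring to this guarantee is to replace $d$ by $\varepsilon d$.

## 6. CONCLUSIONS

Within the parameter ranges of Corollary 1, we determined the trade-off between iterations and sample size for datasets of given d-bound. For each fixed number of iterations, we did the same for datasets with a given number of items.

Three questions remain. With $d$ items, the number of iterations needed for constant overshoot is known only up to a factor $\log\log d$. Our hard datasets have exponentially many frequent itemsets, and the proofs use the requirement to estimate all their frequencies, so a promise of small output may allow fewer iterations. Finally, we have not addressed the computational cost of the stopping condition.
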